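# Closed Operations for the Linearized Hellinger–Kantorovich Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which operations on tangent vectors preserve the range of the Hellinger–Kantorovich logarithmic map over a compact convex subset of $\mathbb R^d$, a question left open by Cai, Cheng, Schmitzer and Thorpe. For an absolutely continuous reference measure of full support we classify the pointwise operations with a continuous rule for the growth field, provided that they commute with rescaling of mass or that the domain has diameter at least $\pi$. For $d\ge2$ only maxima of one-sample operations occur. We then quantify the failure of convex combinations. For bounded velocities they return to the range after damping by an explicit factor. Without damping, if no transport is longer than $\theta$, the distance from the reference to the generated measure is at least $2\theta\cot\theta-1$ times the norm of the combination. For $d\ge2$ and large enough domains, two Dirac samples show that both factors are optimal in the worst case, the second up to the point $\theta\approx1.17$ where it vanishes.

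## 1 Introduction

### 1.1 Overview

The Hellinger–Kantorovich (HK) distance [2, 7, 8] compares non-negative measures by combining transport with growth. Cai, Cheng, Schmitzer and Thorpe [1] linearized it at a reference measure. Their logarithmic map represents a sample by a velocity field and a growth field, and their exponential map recovers the sample.

Once samples are vectors, one would like to average them. If the average is again a logarithm, it describes an optimal way to reach a new measure, and its norm is the true distance to that measure. The problem of finding operations with this closure property was posed in [1, Section 6].

### 1.2 Averaging in linearized optimal transport

For the linearized Wasserstein-2 distance [12] the range of the logarithmic map is convex. This supports the generation of new samples from old ones, as in [9]. For general smooth costs, Figalli, Kim and McCann [3] showed that, under their standing assumptions, convexity of the set of potentials is equivalent to non-negative cross-curvature.

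### 1.3 Range of the Hellinger–Kantorovich logarithm

The closest earlier work is by Sarrazin and Schmitzer [10]. They express the HK logarithm through a dual potential and discuss the convexity of its range, with numerical examples. Gallouët, Ghezzi and Vialard [5] study the related Ma–Trudinger–Wang condition for the HK cost. We do not claim as new the description of the range by potentials, its convexity for $d=1$, or the bare failure of convexity for $d\ge2$. We are not aware of an earlier classification of closed operations, or of sharp bounds for the failure.

For $d=1$ the potentials are support functions of planar convex sets, and convex combination corresponds to Firey's $L_2$-addition [4]. The one-dimensional part of our classification is an analogue of the description of operations on convex sets as $M$-additions by Gardner, Hug and Weil [6].

### 1.4 Contribution and outline

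We prove three results on how far the Wasserstein closure property extends to HK.

* **Pointwise operations (Theorem 4.2).** Let the reference have full support. We determine all closed continuous rules for the growth field that commute with mass rescaling, and all closed continuous rules when the domain has diameter at least $\pi$. For $d\ge2$ a mean of this kind can only paste together reweighted pieces of its inputs. If its velocity rule is also continuous, it returns one fixed input (Corollary 4.4).
* **Damping (Theorem 5.1).** A combination $\sum_i t_iw_i$ of logarithms with $t_i\ge0$ is a logarithm whenever $\sum_i t_i(1+e_i)\le1$ almost everywhere. The defect $e_i$ is explicit and is at most $2/\pi$ times the speed.
* **No damping (Theorem 5.3).** A convex combination $w$ of logarithms with transport lengths at most $\theta<\pi/2$ satisfies $\mathrm{HK}(\mu_0,\mathrm{Exp}\,w)\ge(2\theta\cot\theta-1)\|w\|$.

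Section 2 recalls the Wasserstein case. Section 3 develops its counterpart for HK and the estimate along straight lines behind the quantitative results. Pointwise operations are treated in Section 4 and convex combinations in Section 5. The examples in Section 6 show that the constants are optimal for $d\ge2$ on large enough domains.

### 1.5 Preliminaries and notation

* $\Omega\subset\mathbb R^d$ is compact and convex with non-empty interior. Measures are finite and non-negative, and $\|\mu\|$ is the total mass.
* The reference $\mu_0\ne0$ is a Lebesgue-absolutely continuous measure on $\Omega$. "Almost everywhere" refers to $\mu_0$.
* The HK length scale is $1$. Other values follow by rescaling $\Omega$ [1, Remark 3.3].
* We write $c(x,y)=\cos(\min\{|x-y|,\pi/2\})$, $\operatorname{sinc}r=\sin r/r$ and $\Lambda(r)=\tan r/r$, with $\operatorname{sinc}0=\Lambda(0)=1$.
* A *cap* is a function $a\,c(\cdot,y)$ with height $a\ge0$ and centre $y\in\Omega$. It *touches* a function $U$ at $x$ if it lies below $U$ on $\Omega$ and equals $U$ at $x$.

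## 2 Wasserstein-2 distance

By Brenier's theorem [11], a field $v$ is a Wasserstein logarithm if and only if $T=\mathrm{id}+v$ takes values in $\Omega$ and there is a potential $\varphi$ with
$$\varphi(x')\ge\varphi(x)+\langle T(x),x'-x\rangle \tag{2.1}$$
for all $x,x'$ in a set of full measure. This condition is linear in $(\varphi,T)$, so the range is convex.

If (2.1) holds only up to an error $\frac\delta2|x'-x|^2$, then $v/(1+\delta)$ is still a logarithm, as one sees by adding $\frac\delta2|x|^2$ to $\varphi$. This standard observation is the model for Section 5. For HK the condition replacing (2.1) is non-linear, and we will compare it with a linear one.

## 3 Hellinger–Kantorovich distance

### 3.1 Logarithmic and exponential map

The value $\mathrm{HK}(\mu_0,\mu)^2$ is the minimum of
$$J(\boldsymbol\pi)=-\int\log c^2\,d\boldsymbol\pi+\mathrm{KL}(\boldsymbol\pi_0|\mu_0)+\mathrm{KL}(\boldsymbol\pi_1|\mu)$$
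over measures $\boldsymbol\pi$ on $\Omega^2$ with marginals $\boldsymbol\pi_0,\boldsymbol\pi_1$. Here $\mathrm{KL}(\sigma\mu|\mu)=\int(\sigma\log\sigma-\sigma+1)\,d\mu$. We use three known facts.

**(F1)** The minimizer is unique and has the form $(\mathrm{id},T)_\sharp\boldsymbol\pi_0$ [1, Proposition 3.11].

**(F2)** Its marginals have densities $\sigma_0,\sigma_1$ with respect to $\mu_0,\mu$. They satisfy $\sigma_0(x)\sigma_1(y)\ge c(x,y)^2$ on a product of sets of full $\mu_0$- and $\mu$-measure, with equality $\boldsymbol\pi$-almost everywhere [8, Theorem 6.3].

**(F3)** Put $r=|T-\mathrm{id}|$. Put $q=(\sigma_0/\sigma_1\circ T)^{1/2}$ where $\sigma_0>0$, and $q=0$ elsewhere. The logarithm of $\mu$ is $(v,\alpha,\sqrt{\mu^\perp})$, where
$$v=q\operatorname{sinc}(r)\,(T-\mathrm{id}),\qquad h:=1+\tfrac\alpha2=q\cos r, \tag{3.1}$$
and $\mu^\perp$ is the part of $\mu$ at distance at least $\pi/2$ from $\operatorname{spt}\mu_0$. For $w=(v,\alpha)$ one has $\mu=T_\sharp(q^2\mu_0)+\mu^\perp$ and $\mathrm{HK}(\mu_0,\mu)^2=\|w\|^2+\|\mu^\perp\|$, with
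$$\|w\|^2=\int\big(|v|^2+\tfrac14\alpha^2\big)\,d\mu_0=\int(1+q^2-2h)\,d\mu_0. \tag{3.2}$$
See [1, Lemma 3.13, Propositions 4.1 and 4.8].

The equality in (F2) gives $h=\sigma_0$. The part $\mu^\perp$ has no influence on $w$, so we omit it from now on.

**Definition 3.1 (Range and admissible vectors).** Let $\mathcal R$ be the set of pairs $w=(v,\alpha)$ obtained from measures $\mu$ on $\Omega$.

For any $w=(v,\alpha)\in L^2(\mu_0)^{d+1}$ set $h=1+\alpha/2$ and $Z=(v,h)$. We call $w$ *admissible* if almost everywhere either $h>0$ or $Z=0$. Then (3.1) determines $q=|Z|$, $r\in[0,\pi/2)$ and $T$, where we set $T(x)=x$ if $v(x)=0$. We call $u=\sqrt h$ the *potential* of $w$ and put $\mathrm{Exp}\,w=T_\sharp(q^2\mu_0)$.

This is the formula of [1, Proposition 4.8]. The measure $\mathrm{Exp}\,w$ may charge points outside $\Omega$. This causes no difficulty, since HK and the logarithm do not change when $\Omega$ is enlarged.

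### 3.2 Range of the logarithmic map

The following is the counterpart of (2.1), compare [10].

**Proposition 3.2 (Range).** *A vector $w$ lies in $\mathcal R$ if and only if it is admissible, $T\in\Omega$ almost everywhere, and there is a set $A$ of full measure with*
$$q(x)\,c(x',T(x))\le u(x)u(x')\qquad\text{for all }x,x'\in A. \tag{3.3}$$

The next lemma is needed for the proof. It allows an error term, which will be used in Section 5.

**Lemma 3.3.** *Let $w$ be admissible and $\nu=\mathrm{Exp}\,w$.*

*(i) The plan $\boldsymbol\pi=(\mathrm{id},T)_\sharp(h\mu_0)$ satisfies $\mathrm{HK}(\mu_0,\nu)^2\le J(\boldsymbol\pi)\le\|w\|^2$.*

*(ii) Let $0\le\delta<\infty$. Suppose that*
$$q(x)\,c(x',T(x))\le u(x)u(x')+\delta\max\{1,h(x)\}\,(1-\cos|x-x'|) \tag{3.4}$$
*for all $x,x'$ in a set of full measure. Then $\mathrm{HK}(\mu_0,\nu)\ge\frac{1-\delta}{1+\delta}\|w\|$.*

*Proof.* (i) Push-forward does not increase KL [1, Lemma 3.15]. Hence
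$$J(\boldsymbol\pi)\le\int\Big[-h\log\cos^2r+(h\log h-h+1)+\Big(h\log\frac h{q^2}-h+q^2\Big)\Big]d\mu_0.$$
The logarithms cancel because $h=q\cos r$, and (3.2) remains.

(ii) Put $N=\|w\|$ and $W=\mathrm{HK}(\mu_0,\nu)$. Let $w'$ be the logarithm of $\nu$, with data $q',h',T'$. Since $r<\pi/2$ we have $\nu^\perp=0$. Therefore $W=\|w'\|$ and $\int q^2d\mu_0=\int q'^2d\mu_0$, so that
$$N^2-W^2=2\int h'\,d\mu_0-2\int h\,d\mu_0. \tag{3.5}$$

Glue $(\mathrm{id},T)_\sharp(q^2\mu_0)$ and $(T',\mathrm{id})_\sharp(q'^2\mu_0)$ along their common marginal $\nu$. This gives a measure $\Gamma$ on triples $(x,y,x')$ with $y=T(x)=T'(x')$. Define, $\Gamma$-almost everywhere,
$$R=\frac1{q(x)},\qquad R'=\frac1{q'(x')},\qquad\rho=|x-y|,\qquad\rho'=|x'-y|,$$
$$D=|Re^{-i\rho}-1|,\qquad D'=|R'e^{i\rho'}-1|.$$
By (3.2), $\int D^2d\Gamma\le N^2$ and $\int D'^2d\Gamma\le W^2$.

Multiply (3.4) by $2RR'$. Since $Rh(x)=\cos\rho$ and $|x-x'|\le\rho+\rho'<\pi$, we obtain
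$$2R'\cos\rho'\le R^2h(x)+R'^2h(x')+2\delta\hat RR'\big(1-\cos(\rho+\rho')\big),\qquad\hat R=\max\{R,\cos\rho\}.$$
The point of the ray $\mathbb R_+e^{-i\rho}$ closest to $1$ has modulus $\cos\rho$. Hence $|\hat Re^{-i\rho}-1|\le D$, and the triangle inequality in $\mathbb C$ gives
$$2\hat RR'\big(1-\cos(\rho+\rho')\big)\le|\hat Re^{-i\rho}-R'e^{i\rho'}|^2\le(D+D')^2.$$

Now integrate against $\Gamma$. The term $R'\cos\rho'$ has integral $\int h'd\mu_0$. The terms $R^2h(x)$ and $R'^2h(x')$ each have integral at most $\int h\,d\mu_0$. With (3.5) and Minkowski's inequality,
$$N^2-W^2\le\delta(N+W)^2.$$
Thus $N-W\le\delta(N+W)$, which is the claim. ∎

*Proof of Proposition 3.2.* Let $w\in\mathcal R$. On a set of full measure, and where $q(x)>0$, (F2) gives
$$q(x)c(x',T(x))\le q(x)\sqrt{\sigma_0(x')\,\sigma_1(T(x))}=u(x)u(x').$$
The other two conditions follow from (F3).

Conversely, assume the three conditions. Lemma 3.3 with $\delta=0$ shows that $(\mathrm{id},T)_\sharp(h\mu_0)$ minimizes $J$ for the measure $\mathrm{Exp}\,w$ on $\Omega$. By (F1) the logarithm of this measure has the same $h$, and the same $T$ on $\{h>0\}$. By (3.1) it equals $w$. ∎

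For $x\in A$ with $h(x)>0$, (3.3) says that the cap with centre $T(x)$ and height $q(x)/u(x)$ lies below $u$ on $A$. It equals $u$ at $x$. Squaring and integrating over $x'$ bounds its height:
$$m\,\frac{q(x)^2}{h(x)}\le\int h\,d\mu_0,\qquad m:=\min_{y\in\Omega}\int c(\cdot,y)^2\,d\mu_0. \tag{3.6}$$

Let $\mathcal U$ be the set of bounded functions on $\Omega$ that are suprema of caps. It contains the non-negative constants and is closed under bounded suprema. A cap below $U\in\mathcal U$ has height at most $\sup U$. So $U$ is Lipschitz and, by compactness, is touched by a cap at every point.

**Corollary 3.4 (Full support).** *If $\operatorname{spt}\mu_0=\Omega$, then $w\in\mathcal R$ if and only if $Z=Z[U]:=(U\nabla U,U^2)$ almost everywhere for some $U\in\mathcal U$.*

*Proof.* For a cap $K$ with centre $y$, differentiation shows that $Z[K]$ has the form (3.1) with $T=y$ wherever $K>0$. If $K$ touches $U$ at an interior point where $U$ is differentiable, then $Z[K]=Z[U]$ at that point. So for $U\in\mathcal U$ the bounded field $Z[U]$ satisfies the conditions of Proposition 3.2.

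Conversely, let $w\in\mathcal R$. Here $m>0$, so by (3.6) the caps given by (3.3) have a bounded supremum $U$. Each of them touches $U$ at its point $x\in A$, and $U=0$ on $A\cap\{h=0\}$. Hence $Z=Z[U]$ almost everywhere. ∎

### 3.3 Caps along straight lines

The left side of (3.3) is non-linear in $Z$. For $x'=x+s\xi$ with $|\xi|=1$ and $s\ge0$ we compare it with the linear expression
$$\ell_w(x,x')=h(x)\cos s+\langle v(x),\xi\rangle\sin s.$$

**Definition 3.5 (Defect).** The *defect* of an admissible vector is the function
$$e=q\,(\operatorname{sinc}r-\cos r)=h\,(\Lambda(r)-1)=|v|\,(1/r-\cot r). \tag{3.7}$$

Since $1/r-\cot r$ increases from $0$ to $2/\pi$ on $(0,\pi/2]$, we have $0\le e\le\frac2\pi|v|$.

**Lemma 3.6.** *Let $w$ be admissible and $s=|x'-x|$.*

*(i) If $s\le\pi$, then $q(x)c(x',T(x))\ge\ell_w(x,x')-e(x)(1-\cos s)$.*

*(ii) If $c(x',T(x))>0$, then $s<\pi$ and $q(x)c(x',T(x))\le\ell_w(x,x')$.*

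*Proof.* Let $y=T(x)$ and let $b\le r$ be the distance from $y$ to the line $x+\mathbb R\xi$. Then $\rho(t)=|x+t\xi-y|$ satisfies $\rho(t)^2=b^2+(t-t_0)^2$ for some $t_0$. Set $\psi=\cos\rho$ and
$$k(\rho)=\frac{\operatorname{sinc}\rho-\cos\rho}{\rho^2}=\int_0^1\tau^2\operatorname{sinc}(\tau\rho)\,d\tau.$$
One has $\psi'=-(t-t_0)\operatorname{sinc}\rho$ and $\operatorname{sinc}'\rho=-\rho k(\rho)$. It follows that $\psi''+\psi=-b^2k(\rho)$. By (3.1), $q\psi(0)=h$ and $q\psi'(0)=\langle v,\xi\rangle$. Variation of constants gives
$$q\cos|x'-y|=\ell_w(x,x')-q\int_0^s\sin(s-t)\,b^2k(\rho(t))\,dt. \tag{3.8}$$

(i) We have $\operatorname{sinc}a'\le\operatorname{sinc}a$ whenever $0\le a\le\pi/2$ and $a'\ge a$. Hence $k(\rho(t))\le k(b)$. The function $b^2k(b)=\int_0^1\tau b\sin(\tau b)\,d\tau$ increases on $[0,\pi/2]$. Therefore
$$q\,b^2k(\rho(t))\le q\,r^2k(r)=e(x).$$
As $\sin(s-t)\ge0$, the term subtracted in (3.8) is at most $e(x)(1-\cos s)$. Finally, $c(x',y)\ge\cos|x'-y|$ because $|x'-y|\le3\pi/2$.

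(ii) Both $x$ and $x'$ lie in the open ball of radius $\pi/2$ about $y$. So $s<\pi$, and $k(\rho(t))>0$ on the segment between them. The claim follows from (3.8). ∎

For $d=1$ one always has $b=0$, and the integral in (3.8) vanishes. The defect comes entirely from directions transverse to the transport.

## 4 Pointwise operations

Throughout this section $\operatorname{spt}\mu_0=\Omega$.

### 4.1 Classification

By Corollary 3.4, every logarithm satisfies $v=\nabla h/2$. It is therefore enough to prescribe the growth field of the output.

**Definition 4.1 (Closed rules).** A *rule* is a continuous function $G:(\mathbb R^d\times[0,\infty))^n\to\mathbb R$. It is *closed* if for all $w_1,\dots,w_n\in\mathcal R$ there is $w\in\mathcal R$ with $h=G(Z_1,\dots,Z_n)$ almost everywhere. It is *homogeneous* if $G(\lambda Z_1,\dots,\lambda Z_n)=\lambda G(Z_1,\dots,Z_n)$ for $\lambda>0$.

Multiplying a sample by $\lambda^2$ multiplies $Z$ by $\lambda$ [1, Remark 3.12]. So homogeneous rules commute with rescaling of mass. Convex combinations are homogeneous.

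**Theorem 4.2 (Classification).** *Let $\operatorname{spt}\mu_0=\Omega$ and let $G$ be a rule. Assume that $G$ is homogeneous or that $\operatorname{diam}\Omega\ge\pi$. Then $G$ is closed if and only if there is a non-empty compact set $M\subset[0,\infty)^{n+1}$ with the following two properties.*

*(a) For all $w_1,\dots,w_n\in\mathcal R$, almost everywhere,*
$$G(Z_1,\dots,Z_n)=\Big(\max_{b\in M}\big(b_0+b_1u_1+\dots+b_nu_n\big)\Big)^2.$$

*(b) If $d\ge2$, then for each $b\in M$ at most one of $b_1,\dots,b_n$ is non-zero.*

*In particular, for $d\ge2$ the closed homogeneous rules are those that act as $\max_i\beta_ih_i$ with constants $\beta_i\ge0$.*

For $d=1$ one may apply any monotone norm to the potentials, and weighted Euclidean norms give convex combinations. For $d\ge2$ the output is locally determined by whichever single sample attains the maximum.

The following lemma gives sufficiency.

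**Lemma 4.3.** *Let $U_1,\dots,U_n\in\mathcal U$ and $b\in[0,\infty)^{n+1}$. If $d=1$, or if at most one of $b_1,\dots,b_n$ is non-zero, then $S=b_0+\sum_ib_iU_i\in\mathcal U$.*

*Proof.* Fix $x\in\Omega$ with $S(x)>0$. We must find a cap that touches $S$ at $x$. We may replace each $b_iU_i$ by a cap $K_i$ that touches it at $x$, and drop those that vanish at $x$. Let $y_i$ be the centres of the remaining caps.

Let $d=1$. For $|s|\le\pi$ we have $b_0\ge b_0\cos s$ and
$$K_i(x+s)\ge K_i(x)\big(\cos s+\tan(y_i-x)\sin s\big).$$
Define $\rho\in(-\pi/2,\pi/2)$ by $S(x)\tan\rho=\sum_iK_i(x)\tan(y_i-x)$. Summing gives $S(x+s)\ge S(x)\cos(s-\rho)/\cos\rho$. Since $S\ge0$, a cap with centre $x+\rho$ lies below $S$ on $\mathbb R$ and equals it at $x$. This centre lies in the convex hull of $x$ and the $y_i$.

Let $d\ge2$. Then $S=g(|\cdot-y|)$ for some $y\in\Omega$, where $g$ is a constant plus a one-dimensional cap centred at $0$. By the first case, $g$ is touched at $|x-y|$ by a one-dimensional cap of some height $a$ and centre $\rho_0\in[0,|x-y|]$. Let $y'$ be the point of the segment $[y,x]$ at distance $\rho_0$ from $y$. Then $|x'-y'|\ge\big||x'-y|-\rho_0\big|$ for all $x'$, with equality at $x'=x$. So $a\,c(\cdot,y')$ touches $S$ at $x$. ∎

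*Proof of Theorem 4.2.* If (a) and (b) hold, then $G$ is closed by Lemma 4.3 and Corollary 3.4. Conversely, let $G$ be closed. Constant potentials show that
$$f(z)=G\big((0,z_1^2),\dots,(0,z_n^2)\big)^{1/2},\qquad z\in[0,\infty)^n,$$
is well defined. It is continuous.

*Step 1: $G$ ignores the velocities.* Let $U_1,\dots,U_n\in\mathcal U$ be differentiable at an interior point $x_0$. Let $K_i$ be caps that touch them there. The fields $Z[K_i]$ are continuous and agree with $Z[U_i]$ at $x_0$.

Suppose that $v_1(x_0)\ne0$, and apply the rule to $\max\{K_1,K_1(x_0)\},K_2,\dots,K_n$. By Corollary 3.4 the output agrees almost everywhere with a continuous function. On the open set $\{K_1>K_1(x_0)\}$ this function is $G(Z[K_1],Z[K_2],\dots)$. On $\{K_1<K_1(x_0)\}$ it is $G((0,h_1(x_0)),Z[K_2],\dots)$. Both sets have $x_0$ in their closure. So $v_1(x_0)$ can be replaced by $0$ without changing the value of $G$.

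Replace $K_1$ by the constant $K_1(x_0)$ and repeat for the other arguments. We obtain $G(Z[U_1],\dots,Z[U_n])=f(U_1,\dots,U_n)^2$ almost everywhere. By continuity and full support,
$$U:=f(U_1,\dots,U_n)\in\mathcal U\qquad\text{for all }U_1,\dots,U_n\in\mathcal U. \tag{4.1}$$

We now test (4.1). Choose $\theta_0\in(0,\pi/2)$ and a segment $x_0+[-\theta_0,\theta_0]\xi$ in the interior of $\Omega$, with $|\xi|=1$. Set $P=\tan\theta_0$. If $\operatorname{diam}\Omega\ge\pi$, then $P$ can be taken arbitrarily large. Let $K_p$ be the cap with centre $x_0+\arctan(p)\xi$ and $K_p(x_0)=1$, which is available for all $|p|\le P$. For $|s|\le\theta_0$ and unit vectors $\zeta\perp\xi$,
$$K_p(x_0+s\xi)=(\cos s+p\sin s)_+,\qquad K_p(x_0+s\zeta)=1-\tfrac12\Lambda(\arctan p)s^2+O(s^4). \tag{4.2}$$
Below, $z\in(0,\infty)^n$.

*Step 2: $f$ is non-decreasing in each variable.* Take $U_i=z_i\max\{K_P,K_{-P}\}$ and $U_j=z_j$ for $j\ne i$. Then $s\mapsto U(x_0+s\xi)$ is even. It is touched from below at $0$ by a function that is smooth near $0$, namely a cap, or zero if $f(z)=0$. Averaging over $\pm s$ gives $U(x_0+s\xi)\ge f(z)-O(s^2)$.

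Meanwhile $U_i(x_0+s\xi)=z_i(1+P|s|+O(s^2))$. So the lower right Dini derivative of $f$ in the $i$-th variable is non-negative at every $z$. Since $f$ is continuous, it is non-decreasing.

*Step 3: $f$ is convex.* Take $U_i=z_iK_{p_i}$ with $|p_i|\le P$, and suppose $f(z)>0$. By Step 2, on the hyperplane through $x_0$ orthogonal to $\xi$ the function $U$ is maximal at $x_0$. Hence a cap that touches $U$ at $x_0$ has gradient parallel to $\xi$ there. It equals $f(z)K_p$ for some $p\in\mathbb R$. Evaluating at $x_0\pm s\xi$ and adding, we find
$$f(z\cos s+\eta)+f(z\cos s-\eta)\ge2f(z)\cos s \tag{4.3}$$
whenever $0<s\le\theta_0$ and $|\eta_i|\le z_i\min\{P\sin s,\cos s\}$ for all $i$. This is trivially true if $f(z)=0$.

If $G$ is homogeneous, then $f$ is homogeneous of degree one, and (4.3) is local midpoint convexity. If $\operatorname{diam}\Omega\ge\pi$, fix $\eta$ with $|\eta_i|<z_i$, choose $\sin s=1/P$ and let $P\to\infty$. This gives $f(z+\eta)+f(z-\eta)\ge2f(z)$. In both cases the continuous function $f$ is convex.

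*Step 4: tangent planes.* Let $f$ be differentiable at $z$, and put
$$b_i=\partial_if(z)\quad(1\le i\le n),\qquad b_0=f(z)-\langle z,\nabla f(z)\rangle.$$
Step 2 gives $b_i\ge0$. Taking $\eta=0$ and $s\to0$ in (4.3) gives $b_0\ge0$. Convexity gives $\sum_{i=0}^nb_i\le f(1,\dots,1)$.

Let $M$ be the closure of the set of these vectors $b$. It is compact. A finite convex function on an open set is the supremum of its tangent planes at points of differentiability. The resulting identity extends to $[0,\infty)^n$ by continuity, and Step 1 yields (a).

*Step 5: transverse directions.* Let $d\ge2$ and let $z,b$ be as in Step 4. Suppose that $b_1,b_2>0$. Then $f(z)>0$, and the numbers $\lambda_i=z_ib_i/f(z)$ satisfy $\sum_{i=1}^n\lambda_i\le1$. Take $U_i=z_iK_{p_i}$ with
$$p_1=P\lambda_2,\qquad p_2=-P\lambda_1,\qquad p_i=0\quad(i>2).$$
Then $\nabla U(x_0)=f(z)\sum_i\lambda_ip_i\,\xi=0$. So the cap that touches $U$ at $x_0$ is centred at $x_0$, and $U(x_0+s\zeta)\ge f(z)\cos s$ for small $s$. By (4.2), comparing terms of order $s^2$ gives
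$$\sum_i\lambda_i\,\Lambda(\arctan p_i)\le1.$$
If $f$ is homogeneous, then $\sum_i\lambda_i=1$. This is a contradiction, since $\Lambda\ge1$ with equality only at $0$. If $\operatorname{diam}\Omega\ge\pi$, the left side is unbounded as $P\to\infty$, again a contradiction. Property (b) is preserved under closure, so it holds on $M$.

Finally, homogeneity gives $f(0)=0$. Then $b_0=0$ on $M$, and for $d\ge2$ the rule acts as $\max_i\beta_ih_i$ with $\beta_i=\max_{b\in M}b_i^2$. ∎

### 4.2 Means

Consider a Borel map $F(Z_1,\dots,Z_n)\in\mathbb R^d\times[0,\infty)$ whose last component is a rule $G$. We call $F$ a *closed mean* if $F(Z,\dots,Z)=Z$ and if applying $F$ at each point maps $\mathcal R^n$ into $\mathcal R$.

**Corollary 4.4 (Means do not interpolate).** *Let $d\ge2$, and let $F$ be a closed mean for which the assumptions of Theorem 4.2 hold. There are constants $\beta_i\in[0,1]$ with $\max_i\beta_i=1$ such that the measure generated from any samples $\mu_1,\dots,\mu_n$ is bounded above by $\sum_i\beta_i^2\mu_i$. If $F$ is continuous, there is an index $j$ such that the output is always $w_j$.*

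*Proof.* We have $f(t,\dots,t)=t$, and in particular $f(0)=0$. As in the last proof, the output satisfies $h=\max_i\beta_ih_i$, now with $\max_i\beta_i=1$. Almost everywhere on $\{h=\beta_ih_i\}$ the gradients of these Lipschitz functions agree. There $Z=\beta_iZ_i$, so $q=\beta_iq_i$, and $T=T_i$ if $q>0$. This proves the bound.

Suppose that $\beta_1,\beta_2>0$. Take $U_1=\beta_1^{-1/2}$, $U_2=\beta_2^{-1/2}K_P$ and $U_i=0$ otherwise. The input fields are continuous. The output velocity is $0$ on $\{K_P<1\}$ and $K_P\nabla K_P$ on $\{K_P>1\}$, so it jumps at $x_0$. Hence a continuous $F$ has only one non-zero $\beta_j$. ∎

In particular, such a mean never places mass between two Dirac samples.

## 5 Convex combinations

We return to an arbitrary absolutely continuous reference.

### 5.1 Closure after damping

**Theorem 5.1 (Damped combinations).** *Let $w_1,\dots,w_n\in\mathcal R$ have defects $e_i$, and let $t_i\ge0$. If*
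$$\sum_it_i\,(1+e_i(x))\le1\qquad\text{for almost every }x, \tag{5.1}$$
*then $w=\sum_it_iw_i\in\mathcal R$. In particular, if the velocities are bounded, then for any weights $s_i\ge0$ with sum $1$,*
$$\frac{\sum_is_iw_i}{1+\frac2\pi\sum_is_i\|v_i\|_\infty}\in\mathcal R. \tag{5.2}$$

Intuitively, the unused weight $t_0=1-\sum_it_i$ goes to the reference itself. Its potential is constant, and it satisfies the linear inequality with enough room to absorb the defects.

*Proof.* We have $Z=(0,t_0)+\sum_it_iZ_i$. Let $x,x'$ lie in a set of full measure on which (3.3) holds for every $w_i$, and suppose $s=|x-x'|\le\pi$. The Cauchy–Schwarz inequality, (3.3) and Lemma 3.6(i) give
$$\begin{aligned}u(x)u(x')&\ge t_0+\sum_it_i\,u_i(x)u_i(x')\\&\ge\ell_w(x,x')+\Big(t_0-\sum_it_ie_i(x)\Big)(1-\cos s).\end{aligned}\tag{5.3}$$
So far we have used only $t_0\ge0$.

Now let (5.1) hold at $x$, that is, $t_0\ge\sum_it_ie_i(x)$. By (3.1) and (3.7), at this point
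$$v=\sum_it_i(h_i+e_i)(T_i-x),\qquad h\ge\sum_it_i(h_i+e_i).$$
If $h=0$, then $v=0$. If $h>0$, then $x+v/h$ is a convex combination of $x$ and the $T_i(x)$. Since $r=\arctan(|v|/h)\le|v|/h$, the point $T(x)$ lies between $x$ and $x+v/h$. Thus $w$ is admissible and $T(x)\in\Omega$.

If $c(x',T(x))>0$, then Lemma 3.6(ii) and (5.3) give $q(x)c(x',T(x))\le u(x)u(x')$. Otherwise this inequality is trivial. Proposition 3.2 yields $w\in\mathcal R$, and (5.2) follows from $e_i\le\frac2\pi|v_i|$. ∎

Suppose that $\Omega$ lies in the open $\pi/2$-neighbourhood of $\operatorname{spt}\mu_0$, as in [1, Remark 4.3]. Then $m>0$ in (3.6), and one damping factor serves all normalized samples. Let
$$\gamma=\max_{0\le r\le\pi/2}\cos r\,(\operatorname{sinc}r-\cos r),$$
and let $r_*\in(0,\pi/2)$ be a maximizer. Numerically, $\gamma\approx0.164$ and $r_*\approx1.04$.

**Corollary 5.2 (Uniform damping).** *Let $\mu_0$ be a probability measure with $m>0$. If $w$ is a convex combination of logarithms of probability measures on $\Omega$, then $w/(1+\gamma/m)\in\mathcal R$.*

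*Proof.* For each sample, $\int h_i\,d\mu_0\le(\int q_i^2\,d\mu_0)^{1/2}\le1$. Where $h_i>0$, (3.6) gives
$$e_i=\frac{q_i^2}{h_i}\cos r_i\,(\operatorname{sinc}r_i-\cos r_i)\le\frac\gamma m.$$
Elsewhere $e_i=0$. Apply Theorem 5.1. ∎

### 5.2 Loss of optimality without damping

A convex combination of logarithms is admissible, so its exponential is always defined. The next result bounds how much its norm can overstate the true distance.

**Theorem 5.3 (Undamped combinations).** *Let $w=\sum_it_iw_i$ be a convex combination of elements of $\mathcal R$, and suppose that*
$$\delta=\operatorname*{ess\,sup}\frac{\sum_it_ie_i}{\max\{1,h\}}$$
*is finite. Then*
$$\frac{1-\delta}{1+\delta}\,\|w\|\le\mathrm{HK}(\mu_0,\mathrm{Exp}\,w)\le\|w\|.$$
*In particular, if $|T_i-\mathrm{id}|\le\theta$ almost everywhere for all $i$, where $0<\theta<\pi/2$, then*
$$\mathrm{HK}(\mu_0,\mathrm{Exp}\,w)\ge(2\theta\cot\theta-1)\,\|w\|. \tag{5.4}$$

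*Proof.* Inequality (5.3) with $t_0=0$ and Lemma 3.6(ii) give (3.4). The first claim is then Lemma 3.3. If all $r_i\le\theta$, then (3.7) gives $\sum_it_ie_i\le(\Lambda(\theta)-1)h$. So $\delta\le\Lambda(\theta)-1$, and $\frac{1-\delta}{1+\delta}\ge\frac2{\Lambda(\theta)}-1$. ∎

The constant in (5.4) does not depend on the dimension, the reference, the masses or the number of samples. It equals $1-\frac23\theta^2+O(\theta^4)$. It vanishes at the root $\theta_*\approx1.1656$ of $\tan\theta=2\theta$, well before the transport cut-off $\pi/2$.

## 6 Examples

### 6.1 Two Dirac samples

**Setup.** Let $d\ge2$ and $0<\theta<\pi/2$, and suppose $\operatorname{diam}\Omega>2\theta$. After a translation, the interior of $\Omega$ contains a segment $[-\theta,\theta]\xi$ with $|\xi|=1$. Fix a unit vector $\zeta\perp\xi$. Let $w_\pm$ be given by $Z[K_\pm]$, where
$$K_\pm=\frac{c(\cdot,\pm\theta\xi)}{\cos\theta}.$$
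By Proposition 3.2 these are the logarithms of Dirac masses at $\pm\theta\xi$. Put $\bar w=\frac12(w_++w_-)$. At the origin,
$$h_\pm=1,\qquad|v_\pm|=\tan\theta,\qquad e_\pm=\Lambda(\theta)-1,\qquad\bar v=0.$$

In the Wasserstein case the average would send all mass to the origin. Here the transverse velocity is too large by the factor $\Lambda(\theta)$, and particles overshoot the axis.

**Proposition 6.1 (The damping is optimal).** *In this setup, let $0$ lie in the interior of $\operatorname{spt}\mu_0$, and let $\tau\in[0,1]$. If $\tau\bar w\in\mathcal R$, then $\tau\Lambda(\theta)\le1$. Consequently:*

*(i) If $\operatorname{diam}\Omega>2r_*$ and $\theta=r_*$, then for every such reference, condition (5.1) is necessary and sufficient for $\tau\bar w\in\mathcal R$.*

*(ii) If $\operatorname{diam}\Omega\ge\pi$, then no constant smaller than $2/\pi$ makes (5.2) valid for all references and samples.*

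*Proof.* The data of $\tau\bar w$ are continuous near $0$, so (3.3) extends to $x=0$ and all nearby $x'$. At $0$ we have $T=0$ and $q=u=1$. Hence $h(s\zeta)\ge\cos^2s$ for small $s$. On the other hand,
$$h(s\zeta)=1-\tau+\tau\,\frac{\cos^2\sqrt{\theta^2+s^2}}{\cos^2\theta}=1-\tau\Lambda(\theta)s^2+O(s^4).$$
Thus $\tau\Lambda(\theta)\le1$.

(i) A cap of height $a$ has defect $a^2\cos r\,(\operatorname{sinc}r-\cos r)$ at distance $r<\pi/2$ from its centre, and defect $0$ further out. For $\theta=r_*$ both $e_+$ and $e_-$ are therefore maximal at $0$. So (5.1) reads $\tau\Lambda(\theta)\le1$.

(ii) Let $\mu_0$ be uniform on a ball about $0$ whose radius tends to zero. Then $\|v_\pm\|_\infty\to\tan\theta$. If (5.2) holds with a constant $C\ge0$, then $1+C\tan\theta\ge\Lambda(\theta)$, that is, $C\ge1/\theta-\cot\theta$. Let $\theta\to\pi/2$. ∎

Part (i) applies in particular to the uniform reference on $\Omega$.

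**Proposition 6.2 (The loss is optimal).** *Let $d\ge2$, $0<\theta_1\le\theta_*$ and $\operatorname{diam}\Omega\ge2\theta_1$. Consider all references on $\Omega$ and all non-zero convex combinations $w$ of logarithms with transport lengths at most $\theta_1$. Then*
$$\inf\frac{\mathrm{HK}(\mu_0,\mathrm{Exp}\,w)}{\|w\|}=2\theta_1\cot\theta_1-1.$$
*In particular, the infimum is $0$ for $\theta_1=\theta_*$.*

*Proof.* The lower bound is (5.4). For the upper bound use the setup with $\theta<\theta_1$, and write $\Lambda=\Lambda(\theta)\in(1,2)$ and $t=\langle x,\zeta\rangle$. Let $\mu_0$ be the uniform probability measure on the thin cylinder
$$\{x:\ |t|\le\varepsilon,\ |x-t\zeta|\le\varepsilon^2\}.$$
On this set $|x\mp\theta\xi|=\theta+O(\varepsilon^2)$, which is at most $\theta_1$ for small $\varepsilon$. By (3.1),
$$h_\pm=1+O(\varepsilon^2),\qquad v_\pm=\Lambda\,(\pm\theta\xi-x)+O(\varepsilon^2).$$
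So the data of $\bar w$ satisfy
$$\bar v=-\Lambda t\zeta+O(\varepsilon^2),\qquad\bar q=1+O(\varepsilon^2),\qquad\bar T=(1-\Lambda)t\zeta+O(\varepsilon^2).$$
In particular, $\|\bar w\|^2=\Lambda^2\varepsilon^2/3+O(\varepsilon^3)$.

The reflection $S(x)=x-2t\zeta$ preserves $\mu_0$. Hence the admissible vector with data $\bar q\circ S$ and $\bar T\circ S$ has the same exponential as $\bar w$. Its displacement is $(\Lambda-2)t\zeta+O(\varepsilon^2)$. By Lemma 3.3(i),
$$\mathrm{HK}(\mu_0,\mathrm{Exp}\,\bar w)^2\le(2-\Lambda)^2\varepsilon^2/3+O(\varepsilon^3).$$
Let $\varepsilon\to0$ and then $\theta\to\theta_1$. ∎

### 6.2 A mixing rule on a small domain

The alternative assumption in Theorem 4.2 cannot simply be removed. Let $d\ge2$, $\operatorname{spt}\mu_0=\Omega$ and $\operatorname{diam}\Omega<\pi/2$. Put $\tau=1/\Lambda(\operatorname{diam}\Omega)<1$ and
$$G=\max\Big\{h_1,\ h_2,\ 1-\tau+\tau\,\frac{h_1+h_2}2\Big\}.$$

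This rule is closed. Where one of the first two terms is maximal, $\sqrt G$ is touched by a cap because $u_1$ and $u_2$ are. Where the third term is maximal, $\frac12(h_1+h_2)\le1$. By (3.7), condition (5.1) then holds at that point with $t_1=t_2=\tau/2$. The proof of Theorem 5.1 uses (5.1) only at the point $x$ in question, so it supplies a touching cap at almost every such point. By continuity, $\sqrt G\in\mathcal U$.

For small $h_1,h_2>0$ both partial derivatives of $G$ are positive. So $G$ does not have the form given in Theorem 4.2.

## 7 Conclusion and outlook

For $d\ge2$, and under the assumptions of Theorem 4.2, no pointwise mean can play the role that convex combination plays in linearized Wasserstein space. Closure is instead restored by a scalar damping, computed from quantities that the logarithmic map already provides. Without damping, the worst-case ratio of the true distance to the norm is exactly $2\theta\cot\theta-1$ for transport lengths up to $\theta\le\theta_*$, on domains of diameter at least $2\theta$.

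Some questions remain. We have not classified non-homogeneous rules on domains of diameter below $\pi$, and Section 6.2 shows that new rules appear at least below $\pi/2$. The extremal references in Proposition 6.2 are thin, so the constant in (5.4) may improve for a fixed uniform reference. It would also be natural to extend the sharp bounds to the curved base spaces of [10].
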